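# The Loss Is Not Enough: SGD with Moderate Learning Rate Learns What No Full-Batch Algorithm Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization advantage of *stochastic gradient descent* (SGD) over *gradient descent* (GD) is usually explained through the training loss: SGD is said to prefer points of small norm, low curvature or favorable direction. We show that even in well-specified linear regression, no explanation of this kind can be complete. We construct problems of dimension linear in the sample size on which one epoch of SGD with a *moderate* learning rate attains 1% of the excess risk of the zero predictor. On the same problems, *every* algorithm that sees the data only through the training loss, with unlimited computation, incurs 99%. Small learning rates and sampling with replacement fail too. The cause is general: when the samples are nearly orthogonal and have random norms, the entire training loss is worth no more than one gradient step. As a consequence, over covariances with $\operatorname{tr}\Sigma^p\le1$, $p\ge1$, full-batch learning is possible only for $p=1$. SGD is minimax optimal up to $p=2$, beyond which no algorithm can learn.

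## 1 Introduction

Small-batch SGD with a fairly large learning rate often generalizes better than large-batch training (Keskar et al., 2017). Wu et al. (2021) studied this in overparameterized linear regression, with nearly orthogonal samples of random norms. They singled out the *moderate learning rate regime*, where a step is stable for the training loss but unstable for individual losses. They proved that SGD and GD then approach the interpolator from different directions, so that SGD has the smaller estimation error at equal training loss. The gain is at most the condition number of the data, and it vanishes at convergence.

Larger gaps have been found since. Wu et al. (2025) construct regression problems on which one-pass SGD has a polynomially better rate than GD with a stable learning rate. In nonsmooth convex optimization, Amir et al. (2021) show that full-batch methods need polynomially more iterations than SGD.

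However, these results leave open whether SGD has a statistical advantage over full-batch training *as such*. A better schedule, a better regularizer or more computation might close the gap. For Gaussian data some full-batch method always does close it (Section 2.1).

In this paper we show that with random sample norms the gap cannot be closed. *Averaging the individual losses destroys information that is needed for learning, and SGD with a moderate learning rate uses this information.* Our contributions are the following.

1. We separate SGD from all full-batch algorithms in dimension $d=O(n)$, by essentially the whole risk of the zero predictor. Both the moderate learning rate and sampling without replacement are needed (Theorem 1). To our knowledge, this is the first information-theoretic separation between SGD and full-batch learning in linear regression.
2. For *every* covariance of polynomially large effective rank, no full-batch algorithm beats one optimally tuned step on the population loss (Theorem 2). For spiked covariances, linear dimension suffices (Theorem 3). These lower bounds are our main technical results.
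3. With weight decay, the advantage of SGD persists for arbitrarily many epochs (Theorem 5). We also find the exact thresholds for dimension-free learning by full-batch algorithms, by SGD, and by arbitrary algorithms (Theorem 6).

## 2 Preliminary

A *problem* is a triple $(\Sigma,w_*,\sigma)$ with $\Sigma\in\mathbb R^{d\times d}$ positive definite. Samples are generated by
$$x=\zeta\,\Sigma^{1/2}g,\qquad y=x^\top w_*+\sigma\xi,$$
where $g\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal N(0,1)$ and $\zeta^2\sim\mathcal U[\frac12,\frac32]$ are independent. This is an anisotropic counterpart of the magnitude-times-direction model of Wu et al. (2021). The covariance of $x$ is $\Sigma$, with eigenvalues $\lambda_j$. Writing $\|v\|_\Sigma^2=v^\top\Sigma v$, the *excess risk* is $R(w)=\|w-w_*\|_\Sigma^2$.

We stack $n$ independent samples into $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. The training loss is $L_{\mathcal S}(w)=\frac1{2n}\|Xw-y\|^2$.

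SGD starts at zero. In each epoch it draws a fresh random partition of the samples into $m=n/b$ batches of size $b$. For each batch $\mathcal B$ in turn, it updates
$$w\leftarrow\beta\Big(w-\frac\eta b\sum_{i\in\mathcal B}x_i(x_i^\top w-y_i)\Big).\tag{SGD}$$
The weight decay factor $\beta$ equals $1$ unless stated otherwise. We write $w^{(j)}$ for the iterate after $j$ epochs, and $T=m\eta$.

### 2.1 Full-batch algorithms

A *full-batch algorithm* is any measurable, possibly randomized, map from the function $L_{\mathcal S}$ to $\mathbb R^d$. Equivalently, it sees $(X^\top X,X^\top y,\|y\|^2)$. The class contains:

- GD with arbitrary momentum and learning rates, including unstable, negative and adaptive ones;
- ridge regression with either sign of the penalty, principal component regression, and all other spectral filters;
- any penalty on the parameter, or on the gradient or curvature of $L_{\mathcal S}$;
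- full-batch training of linear networks of any architecture.

The class also contains the constant output $w_*$, so a lower bound must hide something. We hide only the coordinate system. Let $\operatorname{Risk}(\mathcal A)$ be the expected excess risk of $\mathcal A$ on $(U\Sigma U^\top,Uw_*,\sigma)$, where $U$ is a uniformly random orthogonal matrix. The algorithm may depend on $(n,\Sigma,w_*,\sigma)$ but is not told $U$. For rotation-equivariant algorithms, such as GD, SGD and ridge regression, this is the ordinary expected excess risk.

The random magnitude is essential. If $\zeta\equiv1$, then $(OX,Oy)$ has the same law as $(X,y)$ for every orthogonal $O\in\mathbb R^{n\times n}$. A full-batch algorithm can sample $(OX,Oy)$ with $O$ uniform and run SGD on it, thereby matching SGD in distribution.

## 3 Warming up: A Two-Sample Case Study

This section is informal. Take two samples with Gram matrix
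$$K=XX^\top=\begin{pmatrix}\tau D_1&\kappa\\ \kappa&\tau D_2\end{pmatrix},$$
where $\tau$ is large, $D_1\ne D_2$ are random, and $\kappa=x_1^\top x_2$ is of order one.

One epoch of SGD with $b=1$ outputs
$$w^{(1)}=\eta y_1x_1+\eta y_2x_2-\eta^2\kappa\,y_1x_2 .$$
The diagonal of $K$ does not appear, so it is harmless that $\eta\|x_i\|^2$ exceeds the stability threshold $2$. The first two terms have mean parallel to $\Sigma w_*$. The last term has mean $-\eta^2\Sigma^2w_*$. Thus the inner product $\kappa$ is what lets SGD change direction.

Up to a rotation of the features, the training loss consists of the eigenvalues of $K$ and the labels written in the eigenbasis of $K$. The eigenvalues are $\tau D_i+O(\kappa^2/\tau)$, and the eigenbasis is tilted by an angle $O(\kappa/\tau)$. Since the $D_i$ and the labels are random and unknown, these shifts cannot be detected. The loss has therefore forgotten $\kappa$, and only the direction $\Sigma w_*$ remains available. If instead $D_1=D_2=1$, the eigenvalues are $\tau\pm\kappa$, and $\kappa$ stays visible.

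## 4 Main Results

All proofs are in Appendix B.

### 4.1 The separation

**Theorem 1 (SGD versus all full-batch algorithms).** For every $\alpha\in(0,1)$ there are constants $\gamma,T$ with the following property. For all large $n$ and all $\sigma\in[0,1]$, there is a problem of dimension $d\le\gamma n$, with $\|\Sigma\|=1$ and $R(0)=1$, on which:

1. one epoch of SGD with any batch size $b\le n/T$ dividing $n$, and $\eta=Tb/n$, has $\operatorname{Risk}\le\alpha$;
2. every full-batch algorithm has $\operatorname{Risk}\ge1-\alpha$;
3. SGD *with replacement* has $\operatorname{Risk}\ge1-\alpha$, for every deterministic schedule of learning rates and batch sizes and every number of steps;
4. SGD with *small learning rates*, meaning $0\le\eta_t\big\|\frac1{|\mathcal B_t|}\sum_{i\in\mathcal B_t}x_ix_i^\top\big\|\le2$ at each step, has $\operatorname{Risk}\ge1-\alpha$ for any choice of batches, weight decay and stopping time.

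**Remark 1.** The successful learning rate is moderate. For $b=1$, with high probability every $\eta\|x_i\|^2$ is of constant order and larger than $2$, while $\eta\|\nabla^2L_{\mathcal S}\|=O(1/n)$.

### 4.2 The training loss is worth one gradient step

Let
$$R_1:=\min_{t\in\mathbb R}R(t\,\Sigma w_*)$$
be the excess risk after the best single gradient step from zero on the population loss. It is positive unless $w_*$ is zero or an eigenvector of $\Sigma$.

**Theorem 2 (Arbitrary covariance).** There is an absolute constant $C_0$ such that the following holds. If $\delta\in(0,1)$ and
$$\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}\ge\Big(\frac{C_0n}{\delta}\Big)^{20},$$
then every full-batch algorithm has $\operatorname{Risk}\ge(1-\delta)R_1$.

**Remark 2.** The value $R_1$ is sharp. If $t_*$ is the minimizer above, then by (1) below the one-step estimator $t_*X^\top y/n$ has risk at most $R_1+t_*^2(4R(0)+\sigma^2)\operatorname{tr}\Sigma^2/n$. The lower bound is also not caused by rare events. For $\sigma=0$ and a deterministic rotation-equivariant full-batch algorithm, the proof gives $\mathbb E\min\{R,2R_1\}\ge(1-\delta)R_1$.

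**Theorem 3 (Linear dimension).** Fix a positive definite $\Sigma_0\in\mathbb R^{k\times k}$ and $w_0\in\mathbb R^k$. Append $N$ irrelevant features of variance $\mu$, so that $\Sigma=\operatorname{diag}(\Sigma_0,\mu I_N)$ and $w_*=(w_0,0)$. Put
$$q=\frac n{N\mu},\qquad\varepsilon=\frac{N\mu^2}{n}.$$
If $n\ge k$, $N\ge16n$ and $q,\varepsilon\le1$, then every full-batch algorithm has
$$\operatorname{Risk}\ge R_1-C\,\frac{q^{2/3}+1/n}{\varepsilon^2},$$
where $C$ depends only on $(\Sigma_0,w_0)$.

Since $N=n/(\varepsilon q^2)$, constant $q$ and $\varepsilon$ give dimension $O(n)$.

### 4.3 The risk of SGD with moderate learning rate

Define
$$\Gamma(T):=\frac1n\sum_j\min\{T\lambda_j,\,T^2\lambda_j^2\}.$$
Let $\bar w_t$ be the iterates of (SGD) with the batch gradient replaced by the population gradient $\Sigma(w-w_*)$. Put $B_t=R(\bar w_t)$ and $\bar B=\frac1{m+1}\sum_{t=0}^mB_t$.

**Theorem 4 (One epoch).** Suppose $\eta\|\Sigma\|\le1$, $\Gamma(T)\le\frac18$, and $\beta=e^{-\Lambda/m}$ with $\Lambda\ge0$. Then
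$$\mathbb ER(w^{(1)})\le B_m+6\Gamma(T)(\sigma^2+4\bar B)\le\frac{4(1+\Lambda)\|w_*\|^2}{T}+6\sigma^2\Gamma(T).$$

The usual condition $\eta\lesssim b/\operatorname{tr}\Sigma$ is absent. Without it, SGD may diverge once samples are revisited. Weight decay prevents this.

**Theorem 5 (Arbitrarily many epochs).** Suppose $\|\Sigma\|,\|w_*\|,\sigma,\eta\le1$, $T\ge1$ and $\Gamma(T)\le\frac18$. For $\delta\in(0,1)$, let $\beta=e^{-\Lambda/m}$ with $\Lambda=3\log\big(6T(1+\operatorname{tr}\Sigma)/\delta\big)$. Then, with probability at least $1-\delta$ over the training set,
$$\sup_{j\ge1}\ \mathbb E\big[R(w^{(j)})\mid X,y\big]\le\frac C\delta\Big(\frac\Lambda T+\sigma^2\Gamma(T)\Big),$$
where $C$ is an absolute constant.

**Remark 3.** Let $\lambda_j=j^{-a}$ for $j\le d$, where $\frac12<a<1$. Let $w_*$ be a fixed unit vector that is not an eigenvector, and let $d$ be a sufficiently large power of $n$. By Theorem 2, every full-batch algorithm has risk bounded away from zero. Here $\Gamma(T)=O(T^{1/a}/n)$, so one epoch of SGD attains $O(n^{-a}+(\sigma^2/n)^{a/(1+a)})$. With weight decay, SGD keeps this rate up to a factor $\log n$ at the end of every epoch, in the sense of Theorem 5.

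### 4.4 Thresholds for dimension-free learning

Fix $\sigma\in[0,1]$. Let $\mathcal P_p$ be the class of problems, of any dimension, with $\operatorname{tr}\Sigma^p\le1$ and $\|w_*\|\le1$.

**Theorem 6 (Learnability thresholds).** Consider the worst-case expected excess risk over $\mathcal P_p$.

1. For $p=1$, a full-batch algorithm attains $O(n^{-1/2})$. For $p>1$, every full-batch algorithm incurs at least $1/36$, for every $n$.
2. For $1\le p\le2$, one epoch of SGD with a constant learning rate attains $O\big(n^{-1/p}+(\sigma^2/n)^{1/(1+p)}\big)$. This is optimal among all algorithms, up to a constant factor.
3. For $p>2$, every algorithm incurs at least $1/2$, for every $n$.

## 5 Related Work

**SGD versus GD in linear regression.** Zou et al. (2022) observe that SGD with replacement cannot beat GD in expected risk, because its conditional mean is GD. Part 3 of Theorem 1 uses their observation. The closest separation is that of Wu et al. (2025). In dimension $d\ge n^2$, they give an example where GD with learning rate at most $n/\|XX^\top\|$ has risk $\Omega(n^{-0.2})$, while SGD has risk $O(\log n/n)$. Our lower bound is a constant, holds in linear dimension, and covers all full-batch algorithms.

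**Lower bounds for full-batch methods.** Amir et al. (2021) prove that full-batch first-order methods need $\Omega(\epsilon^{-4})$ queries to reach accuracy $\epsilon$ in nonsmooth stochastic convex optimization. With enough queries, such methods attain the optimal statistical rate. In our setting the loss is quadratic and no number of queries helps.

**Self-induced regularization.** Many weak features act like a ridge penalty, which a negative penalty can offset (Kobak et al., 2020; Tsigler and Bartlett, 2023). Zhao (2026a,b) develops more flexible spectral corrections. Theorems 2 and 3 show that all such corrections can fail under random norms. In heteroskedastic PCA, a standard remedy is to delete the diagonal of the Gram matrix (Florescu and Perkins, 2016; Abbe et al., 2022). Section 3 shows that one epoch of SGD does this implicitly.

**Learning rates beyond stability.** Velikanov et al. (2023) note that SGD diverges immediately if $\operatorname{tr}\Sigma^2=\infty$, but only eventually if just $\operatorname{tr}\Sigma=\infty$. Theorem 4 is a finite-horizon bound in the latter regime, and starts from the standard renewal recursion that they also use. Ranade and Sahai (2026) study, in a stylized model, predictors that generalize while misfitting the training set, and the role of large learning rates there. The SGD output in Theorem 1 is of this kind, and we do not claim that phenomenon as new. The two minimax lower bounds in part 2 of Theorem 6 are routine.

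## 6 Discussions

**Explicit regularization.** No penalty built from the parameter and the training loss reproduces the effect of SGD in Theorem 1. Penalties on mini-batch gradients (Smith et al., 2021; Geiping et al., 2022) lie outside our lower bound, as does normalizing each sample before training. Our results show that some access to the data beyond their average loss is necessary.

**Noise and the linear scaling rule.** Part 3 of Theorem 1 extends, with the same proof, to GD perturbed by any martingale noise. So the advantage cannot be modeled by adding noise to GD. It is, however, consistent with the linear scaling rule: the guarantee in part 1 depends on $\eta$ and $b$ only through $\eta/b$, up to batch size $n/T$.

**Key technical challenges.** In linear dimension the off-diagonal entries of $K$ are far larger than its eigenvalue spacings, so the perturbation argument of Section 3 breaks down. We instead construct a small rotation of the *samples* that absorbs most of the signal into the random norms. The remainder is controlled in relative entropy by a Wishart computation. The relative entropy is still of order $n$, but with a small enough constant.

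## 7 Conclusion and Future Work

SGD with a moderate learning rate can learn linear models that cannot be learned from the training loss at all. Its advantage over full-batch training can therefore be one of information.

The exponents in Theorems 2 and 3 are not optimized, and the constant $\gamma$ in Theorem 1 is large. It remains open to find the sharp threshold at which full-batch learning fails, and to prove analogous bounds for nonlinear networks.

## Appendix A. Preliminaries

### A.1 Additional notations

Let $D=\operatorname{diag}(\zeta_1^2,\dots,\zeta_n^2)$, $Z=D^{1/2}$ and $K=XX^\top$. Then $X=ZG\Sigma^{1/2}$, where $G$ has independent standard Gaussian entries. We write $\mathcal W_n(N,A)$ for the Wishart law with $N$ degrees of freedom and mean $NA$. We also write $\operatorname{kl}(A,A')=\operatorname{KL}(\mathcal N(0,A)\,\|\,\mathcal N(0,A'))$.

Since $3\,\mathbb E\zeta^4=13/4$, a fresh sample satisfies
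$$\mathbb E\big[(x^\top w-y)^2xx^\top\big]\preceq(4R(w)+\sigma^2)\Sigma.\tag{1}$$

We use three standard facts.

- **(F1)** If $G_1\in\mathbb R^{n\times N}$ is standard Gaussian and $N\ge16n$, then $G_1G_1^\top\succeq\frac N4I$ with probability at least $1-2e^{-N/32}$ (Vershynin, 2010, Corollary 5.35).
- **(F2)** If $W\sim\mathcal W_n(N,A)$ with $N\ge n$, and $V\in\mathbb R^{n\times\ell}$ has rank $\ell$, then $(V^\top W^{-1}V)^{-1}\sim\mathcal W_\ell(N-n+\ell,(V^\top A^{-1}V)^{-1})$ (Muirhead, 1982, Theorem 3.2.11).
- **(F3)** The Donsker–Varadhan inequality: $\mathbb E_Pf\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^f$.

### A.2 Lemmas

The proofs are in Appendix C. The first lemma is a symmetrization of Hunt–Stein type.

**Lemma 1.** Let $d\ge n$. For every algorithm $\mathcal A$ there is a measurable map $a(K,y)\in\mathbb R^n$ such that
$$\operatorname{Risk}(\mathcal A)\ge\mathbb ER\big(X^\top a(K,Xw_*)\big).$$
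If $\mathcal A$ is full-batch, then for all orthogonal $O$,
$$a(O^\top KO,O^\top y)=O^\top a(K,y).\tag{2}$$

**Lemma 2.** If $R_1>0$, there is $c\ne0$ with $c^\top\Sigma w_*=0$ such that $R(w)\ge(R_1-c^\top w)^2/R_1$ for all $w$.

The next lemma is a first-order Schrieffer–Wolff rotation in which small denominators are omitted.

**Lemma 3.** Let $D$ be diagonal, $\Delta$ symmetric and $\delta>0$. Let $\Delta^{\rm near}$ keep the entries of $\Delta$ with $|D_i-D_j|\le\delta$ and set the others to zero. There is an orthogonal $O$, depending measurably on $(D,\Delta)$, such that $D'=ODO^\top$ satisfies
$$\|O-I\|\le\frac{\|\Delta\|_F}\delta,\qquad\|D'-D\|_F\le\|\Delta\|_F,\qquad\|D+\Delta-D'\|_F\le\|\Delta^{\rm near}\|_F+\frac{\|\Delta\|_F^2}\delta.$$

**Lemma 4.** (a) If $A\succeq\frac12I$ and $\frac12I\preceq A'\preceq\frac32I$, then $\operatorname{kl}(A,A')\le6\|A-A'\|_F^2$.

(b) Let $A,A'\succ0$, let $W\sim\mathcal W_n(N,A)$ with $N\ge2n$, and let $V\in\mathbb R^{n\times\ell}$ have rank $\ell$. With $H=V^\top A^{-1}V/N$,
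$$\operatorname{KL}\big(\operatorname{Law}(W+VV^\top)\,\big\|\,\mathcal W_n(N,A')\big)\le N\operatorname{kl}\Big(A+\frac{VV^\top}N,A'\Big)+\frac n2\operatorname{tr}H^2+(\ell+1)\operatorname{tr}H.$$

## Appendix B. Missing Proofs for the Theorems in Main Text

In B.1 and B.2 we may assume $R_1>0$. By Lemma 1, it suffices to treat noiseless labels $y=Xw_*$ and outputs $X^\top a$, where $a=a(K,y)$ satisfies (2).

### B.1 Proof of Theorem 2

Let $\tau=\operatorname{tr}\Sigma$ and $L=C_0n/\delta$. The hypothesis gives $\|\Sigma\|\le(\operatorname{tr}\Sigma^2)^{1/2}\le\tau L^{-10}$. Below, $C$ denotes absolute constants that do not depend on $C_0$, and $C_0$ is taken large.

Take $c$ from Lemma 2 and put $z=Xc$. The unit vectors $u_1\parallel\Sigma^{1/2}w_*$ and $u_2\parallel\Sigma^{1/2}c$ are orthogonal. Let $\Pi$ project onto their span. Then $g=Gu_1$, $h=Gu_2$ and $G_\perp=G(I-\Pi)$ are independent, and
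$$y=\|w_*\|_\Sigma Zg,\qquad z=\|c\|_\Sigma Zh,\qquad K/\tau=D+ZEZ,\qquad E:=G\Sigma G^\top/\tau-I.$$
Write $\theta=(D,g,h)\in\mathbb R^{3n}$, and let $f$ be its density. For fixed $G_\perp$, the matrix $E$ is a polynomial in $(g,h)$.

**Step 1: a good event.** Let $\mathcal G$ be the event that:

- $\|g\|,\|h\|\le L$, $\ \|E\|\le L^{-9}$, and $\|G\Sigma\Pi\|\le L\|\Sigma\|$;
- the $D_i$ are at distance at least $L^{-2}$ from one another and from $\{\frac12,\frac32\}$.

We have $\mathbb E\|E\|_F^2=(n^2+n)\operatorname{tr}\Sigma^2/\tau^2$ and $\mathbb E\|G\Sigma\Pi\|_F^2\le2n\|\Sigma\|^2$. Markov's inequality and a union bound give $\Pr(\mathcal G^c)\le8n^2/L^2\le\delta/4$.

**Step 2: diagonalizing $K$ barely moves $\theta$.** Fix $G_\perp$ and a good point $\theta_0$. Consider the complex polydisc $\|\theta-\theta_0\|_\infty<L^{-2}/4$.

On it, $G$ changes by a matrix of norm at most $2\sqrt n$ whose rows lie in the span of $u_1,u_2$. Hence
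$$\|E\|\le(L+4\sqrt nL+4n)L^{-10}\le L^{-8},\qquad\|ZEZ\|\le2L^{-8}.$$
The $D_i$ remain $L^{-2}/2$ apart. On the circle of radius $L^{-2}/4$ around $D_i$, the resolvent of $D$ has norm at most $4L^2$. By a Neumann series, the resolvent of $K/\tau$ has norm at most $8L^2$ there.

The associated Riesz projection $P_i$ of $K/\tau$ is therefore holomorphic in $\theta$, and $\|P_i-e_ie_i^\top\|\le16L^{-6}$. In particular it has rank one. Its eigenvalue $\kappa_i=\operatorname{tr}(P_iK/\tau)$ and eigenvector $o_i=P_ie_i/(e_i^\top P_ie_i)^{1/2}$ are holomorphic, with
$$|\kappa_i-D_i|\le2L^{-8},\qquad\|o_i-e_i\|\le CL^{-6}.$$

Put $O=(o_1,\dots,o_n)$, $\kappa=\operatorname{diag}(\kappa_i)$, and
$$F(\theta)=\big(\kappa,\ \kappa^{-1/2}O^\top Zg,\ \kappa^{-1/2}O^\top Zh\big).$$
Then $\|F(\theta)-\theta\|_\infty\le CL^{-5}$ on the polydisc. For real $\theta$, the matrix $O$ is orthogonal, $O^\top KO=\tau\kappa$, and the definition does not depend on $\theta_0$.

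**Step 3: $F$ nearly preserves the law of $\theta$.** By Cauchy's estimate, each first partial derivative of $F-\mathrm{id}$ is at most $CL^{-3}$ on the polydisc of half the radius. So the Jacobian matrix of $F-\mathrm{id}$ has $\ell_\infty$ operator norm at most $CL^{-2}$ there. This has two consequences.

- At good points, $|\det\nabla F|\ge(1-CL^{-2})^{3n}\ge1-C/L$.
- $F$ is injective on the good points. Indeed, two good points with the same image are within $CL^{-5}$ of each other, and $F-\mathrm{id}$ is a strict contraction on the segment between them.

At good points, each $\kappa_i$ lies in $[\frac12,\frac32]$, and $F$ changes $\|g\|^2+\|h\|^2$ by at most $CL^{-3}$. Thus
$$f(F(\theta))\,|\det\nabla F(\theta)|\ge(1-C/L)f(\theta)\ge(1-\delta/4)f(\theta).$$
Change variables and then average over $G_\perp$. For every measurable $\psi:\mathbb R^{3n}\to[0,1]$, this gives
$$\mathbb E\big[\psi(F(\theta))1_{\mathcal G}\big]\le\mathbb E\psi(\theta)+\delta/4.\tag{3}$$

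**Step 4: symmetry.** Define
$$\Psi(D,g,h)=\|c\|_\Sigma\,(D^{1/2}h)^\top a\big(\tau D,\ \|w_*\|_\Sigma D^{1/2}g\big).$$
By (2), on $\mathcal G$ we have $z^\top a=(O^\top z)^\top a(\tau\kappa,O^\top y)=\Psi(F(\theta))$. Since $\Psi$ is odd in $h$, the variable $\Psi(\theta)$ is symmetric.

Let $\varphi(t)=\min\{(1-t/R_1)^2,2\}$. Then $\varphi(t)+\varphi(-t)\ge2$, so $\mathbb E\varphi(\Psi(\theta))\ge1$. Apply (3) to $\psi=1-\frac12\varphi\circ\Psi$ and add $\Pr(\mathcal G^c)$. This yields $\mathbb E\varphi(z^\top a)\ge1-\delta$. Finally, Lemma 2 gives $R(X^\top a)\ge R_1\varphi(z^\top a)$. ∎

### B.2 Proof of Theorem 3

Here $C$ depends only on $(\Sigma_0,w_0)$, and $\tau=N\mu$. Rotate the first $k$ coordinates so that $w_0=\|w_0\|e_1$. Write $X=(s,V,X_1)$, with blocks of $1$, $k-1$ and $N$ columns. Then
$$y=\|w_0\|s,\qquad K=ss^\top+VV^\top+W,\qquad W=X_1X_1^\top.$$
We have $V=ZV_0$, where $V_0$ has i.i.d. Gaussian rows and is independent of $D$. Given $(D,V)$, the variables $W$ and $s$ are independent, with
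$$W\sim\mathcal W_n(N,\mu D),\qquad s\sim\mathcal N(V\phi,vD).$$
Here $\phi\in\mathbb R^{k-1}$ and $v>0$ are constants.

**Step 1: reduction to a correlation.** Apply Lemma 2 to $(\Sigma_0,w_0)$, which has the same $R_1$. Write $c=(c_1,c_2)$ and $z=c_1s+Vc_2$. Since $c^\top\Sigma_0w_0=0$, given $D$ the vector $z\sim\mathcal N(0,\|c\|_{\Sigma_0}^2D)$ is independent of $(W,s)$.

Let $\vartheta=z^\top a/\|a\|$, with $0/0=0$. By (F1), $W\succeq\frac\tau8I$ except with probability $2e^{-N/32}$. On this event,
$$R(X^\top a)\ge\frac{(R_1-z^\top a)^2}{R_1}+\mu\,a^\top Wa\ge R_1-2\vartheta\|a\|+\frac{\varepsilon n}8\|a\|^2\ge R_1-\frac{8\vartheta^2}{\varepsilon n}.$$
Since $e^{-N/32}\le C/n$, it remains to prove
$$\mathbb E\vartheta^2\le C(nq^{2/3}+1)/\varepsilon.\tag{4}$$

**Step 2: rotating the samples.** Apply Lemma 3 with $\Delta=VV^\top/\tau$ and $\delta=q^{2/3}$. The resulting $O$ and $D'$ depend only on $(D,V)$.

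We have $\|\Delta\|_F\le\|V\|_F^2/\tau$ and $\mathbb E\|V\|_F^{2j}\le Cn^j$ for $j\le4$. Moreover, $|\Delta_{ij}|\le\frac32|(V_0V_0^\top)_{ij}|/\tau$, and $\Pr(|D_i-D_j|\le\delta)\le2\delta$ for $i\ne j$. By the independence of $V_0$ and $D$,
$$\mathbb E\|\Delta^{\rm near}\|_F^2\le C(n+n^2\delta)/\tau^2=Cq^2(\delta+1/n).$$
Since $q^2/\delta^2=q^{2/3}$, Lemma 3 gives
$$\begin{aligned}\mathbb E\|D+\Delta-D'\|_F^2&\le Cq^2(q^{2/3}+1/n),\\ \mathbb E\|D-D'\|_F^2&\le Cq^2,\\ \mathbb E\big[\|O-I\|^2\|V\|^2\big]&\le Cnq^{2/3}.\end{aligned}\tag{5}$$

**Step 3: relative entropy.** Put $W'=O^\top(W+VV^\top)O$ and $s'=O^\top s$. Let $P$ be the law of $(D,V,W',s')$, and let $Q$ be the law of $(D,V,W,s)$. Condition on $(D,V)$ and rotate both laws by $O$. This gives
$$\operatorname{KL}(P\|Q)=\mathbb E\operatorname{KL}\big(\operatorname{Law}(W+VV^\top\mid D,V)\,\|\,\mathcal W_n(N,\mu D')\big)+\mathbb E\operatorname{KL}\big(\mathcal N(V\phi,vD)\,\|\,\mathcal N(OV\phi,vD')\big).$$

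For the first term, use Lemma 4 with $H=V_0^\top V_0/\tau$, noting that $\operatorname{kl}$ is unchanged when both arguments are scaled. The term is at most
$$6N\,\mathbb E\|D+\Delta-D'\|_F^2+C(nq^2+q).$$
The second term is at most $6\,\mathbb E\|D-D'\|_F^2+\mathbb E\|(O-I)V\phi\|^2/v$. Using (5), $Nq^2=n/\varepsilon$ and $q,\varepsilon\le1$, we obtain
$$\operatorname{KL}(P\|Q)\le C(nq^{2/3}+1)/\varepsilon.$$

**Step 4: change of measure.** Define
$$u(D,V,W,s)=\frac{(c_1s+Vc_2)^\top\tilde a}{\|\tilde a\|},\qquad\tilde a=a(W+ss^\top,\|w_0\|s).$$
Under $Q$, given $(D,W,s)$, Step 1 shows that $u$ is a centered Gaussian with variance at most $\frac32\|c\|^2_{\Sigma_0}$. Hence $\mathbb E_Qe^{u^2/C}\le2$, and (F3) gives
$$\mathbb E_Pu^2\le C\big(\operatorname{KL}(P\|Q)+1\big).$$

Now $W'+s's'^\top=O^\top KO$. By (2), the vector $\tilde a$ evaluated at $(W',s')$ is $O^\top a$. Also $O^\top z=c_1s'+Vc_2+(O^\top-I)Vc_2$. Therefore
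$$|\vartheta|\le|u(D,V,W',s')|+\|O-I\|\,\|Vc_2\|.$$
Together with (5), this proves (4). ∎

### B.3 Proof of Theorem 4

**The mean.** Along an eigenvector with eigenvalue $\lambda$, put $\rho=\beta(1-\eta\lambda)\in[0,1)$ and $\omega=(1-\beta)/(1-\rho)\in[0,1]$. The coordinate of $w_*-\bar w_t$ is that of $w_*$ multiplied by $\omega+(1-\omega)\rho^t$. So $B_t$ is nonincreasing.

The square of this multiplier is at most $\omega+\rho^{2t}$. Since $1-\rho\ge\eta\lambda$, we have $\lambda\omega\le(1-\beta)/\eta\le\Lambda/T$ and $\lambda\sum_t\rho^{2t}\le1/\eta$. Hence
$$B_m\le\bar B\le(1+\Lambda)\|w_*\|^2/T.$$
As $24\Gamma(T)\le3$, the second inequality of the theorem follows.

**The fluctuation.** In the first epoch each batch is independent of the current iterate. Thus
$$w_t-\bar w_t=-\beta\eta\sum_{s=1}^t\big(\beta(I-\eta\Sigma)\big)^{t-s}\nu_s,$$
where the $\nu_s$ are martingale differences. Put $u_t=4\mathbb ER(w_t)+\sigma^2$. By (1), $\mathbb E\nu_s\nu_s^\top\preceq u_{s-1}\Sigma/b$. Consequently,
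$$\mathbb ER(w_t)\le B_t+\sum_{s=0}^{t-1}k_{t-s}u_s,\qquad k_j:=\frac{\eta^2}b\sum_i\lambda_i^2(1-\eta\lambda_i)^{2(j-1)}.\tag{6}$$

Write $\Gamma=\Gamma(T)$. Bounding each geometric sum by $\min\{m,1/(\eta\lambda_i)\}$ gives $\sum_{j\le m}k_j\le\Gamma$. Since $k_j$ is nonincreasing, also $jk_j\le\Gamma$ for $j\le m$.

Let $c_t=4B_t+\sigma^2$, which is nonincreasing. Then (6) reads $u_t\le c_t+4\sum_{s<t}k_{t-s}u_s$. With $t$ ranging over $0,\dots,m$, put
$$S=\sum_tc_t,\qquad S_1=\sum_tu_t,\qquad S_2=\max_t\,(t+1)u_t.$$
Summing the recursion gives $S_1\le S+4\Gamma S_1$, so $S_1\le2S$. Splitting $t+1=(t-s)+(s+1)$ gives
$$(t+1)\sum_{s<t}k_{t-s}u_s\le\Gamma(S_1+S_2).\tag{7}$$
Since $(t+1)c_t\le S$, we get $S_2\le S+\frac12(S_1+S_2)$, so $S_2\le4S$. Now (6) and (7) at $t=m$ yield $\mathbb ER(w_m)\le B_m+6\Gamma S/(m+1)$, as claimed. ∎

The recursion also gives $\max_tu_t\le2c_0$. Hence, in Euclidean norm,
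$$\mathbb E\|w_m-\bar w_m\|^2\le2T^2(4R(0)+\sigma^2)\operatorname{tr}\Sigma/n.\tag{8}$$

### B.4 Proof of Theorem 5

Epoch $j$ acts by
$$w^{(j)}=e^{-\Lambda}M_jw^{(j-1)}+h_j.$$
Here $M_j$ is the ordered product of the matrices $I-\frac\eta b\sum_{i\in\mathcal B}x_ix_i^\top$, and $h_j$ is the output of that epoch when started from zero. Given the data, the pairs $(M_j,h_j)$ are i.i.d. Unconditionally, each has the law of the first epoch.

Let $J=T(1+\operatorname{tr}\Sigma)$. Apply (8) with $\sigma=0$, $\beta=1$ and $w_*=e_i$, and sum over $i$. This gives $\mathbb E\|M_1-(I-\eta\Sigma)^m\|_F^2\le8T^2(\operatorname{tr}\Sigma)^2$, so $\mathbb E\|M_1\|^2\le16J^2$. For the given problem, (8) and $\|\bar w_m\|\le1$ give $\mathbb E\|h_1\|^2\le10J^2$.

Write $\mathbb E'$ for expectation given the data. By Markov's inequality, with probability at least $1-\delta$,
$$\mathbb E'\|M_1\|^2\le\frac{48J^2}\delta,\qquad\mathbb E'\|h_1\|^2\le\frac{30J^2}\delta,\qquad\mathbb E'R(h_1)\le\frac3\delta\,\mathbb ER(w^{(1)}).$$

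Since $e^{-2\Lambda}=(\delta/6J)^6$, on this event $e^{-2\Lambda}\mathbb E'\|M_1\|^2\le\frac14$. Given the data, $M_j$ is independent of $w^{(j-1)}$. Minkowski's inequality and induction then give $\mathbb E'\|w^{(j)}\|^2\le120J^2/\delta$ for all $j$. It follows that
$$\mathbb E'\|w^{(j)}-h_j\|^2\le e^{-2\Lambda}\cdot\frac{48J^2}\delta\cdot\frac{120J^2}\delta\le\frac1T.$$
Thus $\mathbb E'R(w^{(j)})\le2\,\mathbb E'R(h_1)+2/T$, and Theorem 4 completes the proof. ∎

### B.5 Proof of Theorem 1

**The problem.** Take $k\ge6/\alpha$ and $\Sigma_0=\operatorname{diag}(1,2^{-1},\dots,2^{1-k})$. Choose $w_0$ with $\lambda_jw_{0,j}^2=1/k$ for $j\le k$. Then $R(0)=1$ and
$$R_1=1-\frac{(\sum_{j\le k}\lambda_j)^2}{k\sum_{j\le k}\lambda_j^2}\ge1-\frac3k\ge1-\frac\alpha2.$$
Choose the remaining constants in the following order.

- Take $T\ge1$ with $\exp(-2^{2-k}T)\le\alpha/2$.
- Take $\varepsilon\le\alpha/(120T^2)$ with $1/\varepsilon$ an integer.
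- Take $q$ with $1/q$ an integer, $16\sqrt q\le\alpha/2$ and $Cq^{2/3}/\varepsilon^2\le\alpha/4$, where $C$ is from Theorem 3.

Use the problem of Theorem 3 with $N=n/(\varepsilon q^2)$ and $\mu=\varepsilon q$.

**Part 1.** We have $\eta\le1$ and $B_m\le\exp(-2^{2-k}T)$. For large $n$, also $\Gamma(T)\le T^2\operatorname{tr}\Sigma^2/n\le2T^2\varepsilon$. Since $\bar B\le1$, Theorem 4 bounds the risk by $\alpha/2+60T^2\varepsilon\le\alpha$.

**Part 2.** This is Theorem 3, for large $n$.

**Part 3.** Given the data, the mean of SGD with replacement is the GD iterate with the same learning rates. Apply Jensen's inequality and Part 2.

**Part 4.** Let $\hat w=X^\top K^{-1}y$, which interpolates the data. A step with a small learning rate does not increase the distance to $\hat w$. The ball of radius $\|\hat w\|$ around $\hat w$ is convex and contains $0$, so weight decay also preserves it. Hence every iterate satisfies $\|w\|\le2\|\hat w\|$.

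By (F1), except with probability $2e^{-N/32}$ we have $K\succeq\frac n{8q}I$, and then $\|\hat w\|^2\le8q\|y\|^2/n$. Moreover, $R(w)\ge1-2\|w\|$ and $\mathbb E\|y\|^2\le2n$. So the risk is at least $1-16\sqrt q-2e^{-N/32}$, which is at least $1-\alpha$ for large $n$. ∎

### B.6 Proof of Theorem 6

The class $\mathcal P_p$ is rotation invariant. So the worst-case risk is at least $\operatorname{Risk}$ on any one of its members.

**Part 1.** For $p=1$, minimize $L_{\mathcal S}$ over the unit ball. Comparing the minimizer $\hat w$ with $w_*$ gives
$$R(\hat w)\le4\|X^\top X/n-\Sigma\|_F+4\sigma\|X^\top\xi\|/n.$$
Since $\mathbb E\|x\|^4\le4$, the expectation is at most $12/\sqrt n$.

For $p>1$, take $\Sigma=\operatorname{diag}(\frac12,\frac14,\mu I_N)$ with $\mu=(4N)^{-1/p}$, and $w_*=(e_1+e_2)/\sqrt2$. This problem lies in $\mathcal P_p$ and has $R_1=\frac38-\frac{25}{72}=\frac1{36}$. Its effective rank is at least $(N\mu)^2/(1+N\mu^2)$, which tends to infinity with $N$. Apply Theorem 2 and let $\delta\to0$.

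**Part 2.** For $1\le p\le2$ we have $\min\{t,t^2\}\le t^p$, so $\Gamma(T)\le T^p/n$. Take $b=1$ and
$$T=\min\big\{(n/8)^{1/p},\ (n/\sigma^2)^{1/(1+p)}\big\}.$$
Then $\eta=T/n\le1$, and Theorem 4 bounds the risk by $10/T$.

For the lower bounds, take $\Sigma=\lambda I_d$ with $\lambda=d^{-1/p}$.

First let $d=2n$, with $w_*$ uniform on the unit sphere. Given the data, the component of $w_*$ orthogonal to the samples is symmetric. So every algorithm has risk at least $\lambda/2=\Omega(n^{-1/p})$.

Next, for $\sigma>0$, let $d=\lceil(n/\sigma^2)^{p/(1+p)}\rceil$ and $w_*\in\{\pm t\}^d$, with $t^2=\sigma^2/(8n\lambda)$. Then $\|w_*\|\le1$, and the data laws at neighboring vertices have relative entropy $1/4$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator gets a constant fraction of the signs wrong in expectation, at some vertex. The risk is therefore $\Omega(\lambda dt^2)=\Omega\big((\sigma^2/n)^{1/(1+p)}\big)$.

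**Part 3.** Take $\Sigma=\operatorname{diag}(\frac12,\mu I_N)$ with $N\mu^p=\frac12$, and $w_*=e_1$. Then $N\mu^2\to\infty$ as $N\to\infty$. Let $s$ be the first column of $X$. On the event in (F1), every $a\in\mathbb R^n$ satisfies
$$R(X^\top a)\ge\tfrac12(1-s^\top a)^2+\tfrac18N\mu^2\|a\|^2\ge\frac12-\frac{2\|s\|^2}{N\mu^2}.$$
Apply the first assertion of Lemma 1 and let $N\to\infty$. ∎

## Appendix C. Proof of Auxiliary Lemmas

### C.1 Proof of Lemma 1

If $\operatorname{Risk}(\mathcal A)=\infty$, take $a=0$. Otherwise define
$$\bar{\mathcal A}(X,y)=\mathbb E\big[U^\top\mathcal A(XU^\top,y+\sigma\xi)\big],$$
averaging over $U$, over $\xi\sim\mathcal N(0,I_n)$, and over the randomness of $\mathcal A$. Set $\bar{\mathcal A}=0$ where the integral does not converge absolutely. Since $\Sigma\succ0$ and the risk is finite, the integral converges almost surely at $(X,Xw_*)$. Jensen's inequality gives $\mathbb ER(\bar{\mathcal A}(X,Xw_*))\le\operatorname{Risk}(\mathcal A)$.

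By invariance of Haar measure, $\bar{\mathcal A}(XU_0^\top,y)=U_0\bar{\mathcal A}(X,y)$ for every orthogonal $U_0$. Taking $U_0$ to be the reflection that fixes exactly the row space of $X$ shows that $\bar{\mathcal A}(X,y)$ lies in that space.

For $X$ of rank $n$, we thus have $\bar{\mathcal A}=X^\top a$ with $a=K^{-1}X\bar{\mathcal A}$. This $a$ is unchanged under $X\mapsto XU_0^\top$. It can therefore be computed from $X=(K^{1/2},0)$, and is a measurable function of $(K,y)$.

If $\mathcal A$ is full-batch, the rotation invariance of $\xi$ gives $\bar{\mathcal A}(O^\top X,O^\top y)=\bar{\mathcal A}(X,y)$. This is (2). ∎

### C.2 Proof of Lemma 2

Let $r=w_*-t_*\Sigma w_*$ be the optimal residual, so that $\|r\|_\Sigma^2=R_1$. Put $c=\Sigma r$. Optimality of $t_*$ gives $c^\top\Sigma w_*=0$, and hence $c^\top w_*=R_1$. By Cauchy–Schwarz,
$$(R_1-c^\top w)^2=\big(r^\top\Sigma(w_*-w)\big)^2\le R_1R(w).\qquad∎$$

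### C.3 Proof of Lemma 3

Set $\Omega_{ij}=\Delta_{ij}/(D_j-D_i)$ if $|D_i-D_j|>\delta$, and $\Omega_{ij}=0$ otherwise. Then $\Omega$ is skew-symmetric, $\|\Omega\|\le\|\Delta\|_F/\delta$, and $[\Omega,D]=\Delta-\Delta^{\rm near}$. In particular, $\|[\Omega,D]\|_F\le\|\Delta\|_F$.

Take $O=e^\Omega$, so that $\|O-I\|\le\|\Omega\|$. Taylor's formula gives
$$D'-D=\int_0^1e^{t\Omega}[\Omega,D]e^{-t\Omega}\,dt=[\Omega,D]+\int_0^1(1-t)\,e^{t\Omega}[\Omega,[\Omega,D]]e^{-t\Omega}\,dt.$$
The first integral has Frobenius norm at most $\|\Delta\|_F$. The second has Frobenius norm at most $\|\Omega\|\,\|\Delta\|_F$. ∎

### C.4 Proof of Lemma 4

(a) The eigenvalues $t_i$ of $A'^{-1/2}AA'^{-1/2}$ are at least $1/3$. Using $t-1-\log t\le(t-1)^2/t$,
$$\operatorname{kl}(A,A')=\tfrac12\sum_i(t_i-1-\log t_i)\le\tfrac32\sum_i(t_i-1)^2\le6\|A-A'\|_F^2.$$

(b) Up to a factor independent of $A$, the Wishart density is
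$$f_A(W)=\det(A)^{-N/2}\det(W)^{(N-n-1)/2}e^{-\operatorname{tr}(A^{-1}W)/2}.$$
The relative entropy is $\mathbb E\log\big(f_A(W)/f_{A'}(W+VV^\top)\big)$. Using $\mathbb EW=NA$ and $\det(A+VV^\top/N)=\det(A)\det(I+H)$, it equals
$$N\operatorname{kl}\Big(A+\frac{VV^\top}N,A'\Big)+\frac N2\log\det(I+H)-\frac{N-n-1}2\,\mathbb E\log\det(I+V^\top W^{-1}V).$$

Let $M=N-n+\ell\in[N/2,N]$. The map $Y\mapsto\log\det(I+Y^{-1})$ is convex on positive definite matrices, being the trace of a convex scalar function. By (F2) and Jensen's inequality,
$$\mathbb E\log\det(I+V^\top W^{-1}V)\ge\log\det(I+NH/M).$$
Since $N-n-1=M-(\ell+1)\ge0$, each eigenvalue $t$ of $H$ contributes at most
$$\tfrac12\big[N\log(1+t)-M\log(1+Nt/M)\big]+\tfrac{\ell+1}2\log(1+Nt/M)$$
to the last two terms. The bracket vanishes at $t=0$, and its derivative is at most $tN(N-M)/M\le2nt$. So the bracket is at most $nt^2$. The remaining term is at most $(\ell+1)t$. Summing over the eigenvalues of $H$ proves the claim. ∎
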